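# Counting views: topological limits on recovering process geometry from partial observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Intrinsic Geometry Matching can learn the carré du champ of a process from several partial views. At one point of a $d$-manifold this takes $s=d(d+1)/2$ scalar views, and on the torus the same number works everywhere. We study the number $O^\star(M)$ of smooth scalar views needed for stable recovery on a closed connected manifold $M$ of dimension $d\ge2$, with known anchors and infinitesimal lag. Let $\gamma$ be the least rank of a bundle whose sum with $\operatorname{Sym}^2T^*M$ is trivial. We prove that
$$s+\gamma\le O^\star(M)\le s+\max(\gamma,2),$$
which gives the **exact number whenever $\gamma\ge2$**. On $\mathbb{RP}^d$ with $d\ne3,7$, the number is $\binom{d+2}{2}-\rho(d+1)$, where $\rho$ is the Radon–Hurwitz function. In particular, Nash's general-position bound $d(d+3)/2$ is optimal in every even dimension. We also settle all closed surfaces: the torus needs three views, the Klein bottle four, and every other surface five.

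## 1 Introduction

A single sensor rarely sees every direction in which a system can move. Lecha, Bronstein and Jones (2026) show that the geometry of a process can nevertheless be learned from several partial observations, by matching the pushforward of one carré du champ (CDC) to all of them. Their Lemma C.1 characterises when the views determine the CDC at a point. On the two-dimensional torus they find a threshold of three views, the number of independent entries in a symmetric $2\times2$ matrix.

Sensors are chosen once, and must then work at every state. A view that is informative in one place can become redundant in another, and the shape of the state space can force this to happen. We ask how far the pointwise count extends to a whole manifold, when the views are arbitrary smooth functions chosen as well as possible.

The answer is governed by a vector bundle. If $O$ views suffice, then the bundle of symmetric tensors is spanned by $O$ sections. The converse is much less clear, because a view supplies a very special section: it must have rank one, and be the square of a closed form. Our main result is that **neither restriction costs anything once there are two spare views**. With only one spare view, a further obstruction can appear, and it does so on the 2-sphere.

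**Main contributions.** Throughout, $M$ is a closed connected smooth manifold of dimension $d\ge2$, and $s=d(d+1)/2$.

- **C1.** For $O\ge s+2$, stable recovery from $O$ scalar views is possible exactly when $\operatorname{Sym}^2T^*M$ is spanned by $O$ sections (Theorem 4.1).
- **C2.** For $O=s+1$, it is possible exactly when that bundle is spanned by the squares of $O$ one-forms (Theorem 4.2).
- **C3.** We compute the exact number for real projective spaces, surfaces and compact semisimple Lie groups (Section 5).
- **C4.** For views into $\mathbb R^k$, with $d$ even and $k\le d/4$, the worst case over $d$-manifolds is exactly $\lceil d(d+3)/(k(k+1))\rceil$ (Sections 4.3 and 5.1).

## 2 Background

### 2.1 The carré du champ under partial observation

Write $S=\operatorname{Sym}^2T^*M$, a bundle of rank $s>d$. The CDC of a diffusion on $M$ is represented by a cometric $G$, a section of the dual bundle $S^*$, through $\Gamma(f,h)=G(df,dh)$.

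A **scalar view** is a smooth map $\psi$ from $M$ to $\mathbb R$ or to $\mathbb R/2\pi\mathbb Z$. The second case includes the winding characters of Lecha et al. As in their partial-observation setting, the anchor $x$ and the view are known. In the limit of small lag, transitions seen through $\psi$ reveal the number $\langle G,d\psi^2\rangle(x)$. A family of views therefore defines the linear map
$$\Lambda G=\big(\langle G,d\psi_o^2\rangle\big)_{o=1}^O .$$
Their criterion says that $G(x)$ is identifiable exactly when the tensors $d\psi_o^2$ span $S_x$.

### 2.2 Spanning families and the h-principle

The same spanning condition appears in isometric embedding. Nash (1956) obtained it with $s+d=d(d+3)/2$ functions by general position; see also Andrews (2002). The earlier general bounds known to us are this upper bound and the dimension count $s$.

Bundle obstructions are classical for the related class of free maps (Gromov, 1986). Gromov (2017, §3.8) discusses minimal decompositions of metrics into rank-one terms. Su and Zhang (2025) find Radon–Hurwitz numbers in a different problem, that of decomposing tensors on a Euclidean domain modulo symmetric gradients.

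An **h-principle** reduces the existence of maps with constrained derivatives to topology. The model for Theorem 4.1 is Hirsch's (1959) reduction of immersions to bundle monomorphisms. Our proof replaces one component at a time, following the removal of singularities of Gromov and Eliashberg (1971). It also uses the escape functions of Duistermaat and Hörmander (1972). Theorem 4.2 uses Gromov's convex integration. The idea of avoiding the configurations where that method fails is developed by Martínez-Aguirre and del Pino (2021).

## 3 Stable identifiability on a manifold

**Definition 3.1.** A family of views is **full** if the tensors $d\psi_o^2$ span $S_x$ for every $x\in M$. The least size of a full family is $O^\star(M)$.

**Fullness is equivalent to stability.** If spanning fails only on a hypersurface, a continuous CDC is still determined by continuity. However, the loss no longer bounds the error up to a constant. For a sampling measure $\mu$ with positive continuous density, the excess population Frobenius loss at infinitesimal lag is $\|\Lambda(G^\theta-G)\|^2_{L^2(\mu)}$.

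**Proposition 3.2 (Stability).** *A family is full if and only if there is a constant $C$ such that $\|H\|_{L^2(\mu)}\le C\|\Lambda H\|_{L^2(\mu)}$ for every smooth section $H$ of $S^*$.*

**Topology gives a lower bound.** Define
$$\gamma(M)=\min\{\operatorname{rank}\nu:\ S\oplus\nu\text{ is trivial}\}.$$
Since surjections of bundles split, $S$ is spanned by $O$ sections exactly when $O\ge s+\gamma(M)$. Every bundle on a $d$-manifold has a complement of rank $d$, so $\gamma(M)\le d$.

**Proposition 3.3 (Lower bounds).** *We have $O^\star(M)\ge s+\gamma(M)$. If $O^\star(M)=s$, then $M$ is a fibre bundle over $\mathbb T^2$, and so its first Betti number is at least two.*

On $\mathbb T^d$, the angles $\theta_i$ and $\theta_i+\theta_j$ for $i<j$ attain $s$. Both propositions are proved in App. A.

> **Principle 1: the pointwise count is rarely enough.** It can be attained only when the state space fibres over a two-torus and its bundle of symmetric tensors is trivial.

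## 4 The number of views

### 4.1 With two spare views, the bundle is the only obstruction

**Theorem 4.1 (Number of views).** *If $O\ge s+2$ and $S$ is spanned by $O$ sections, then $M$ has a full family of $O$ real-valued views. Consequently,*
$$s+\gamma(M)\le O^\star(M)\le s+\max\{\gamma(M),2\}.$$

The proof is in App. B. It starts from arbitrary spanning tensors and exchanges them for views, one at a time. The tensor being exchanged matters only on the set $\Sigma$ where the others fail to span. There they miss a single direction $Q\in S^*$.

We replace this tensor by a near copy $\psi_1+\varepsilon w$ of an existing view. To first order, the copy detects $Q$ when $w$ increases along the vector field $Q(d\psi_1,\cdot)$. Such a $w$ exists if no orbit of this field stays in $\Sigma$, and two spare views let us arrange this by a small perturbation.

> **Principle 2: beyond two spare views, sensor design is a bundle problem.** Squares of gradients span as efficiently as arbitrary symmetric tensors.

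### 4.2 With one spare view, integrability is still free

Theorem 4.1 is false for $O=s+1$, as Section 5.2 shows. The next result identifies the cause: the rank-one constraint can obstruct, but the gradient constraint adds nothing to it.

**Theorem 4.2 (One spare view).** *The following are equivalent:*

1. *$M$ has $s+1$ continuous one-forms whose squares span $S$ everywhere;*
2. *$M$ has a full family of $s+1$ real-valued views;*
3. *$O^\star(M)\le s+1$.*

The proof is in App. C. A parallelisable manifold satisfies (1), using constant combinations of a coframe.

### 4.3 Views with several outputs

A view $\Psi:M\to\mathbb R^k$ contributes the $k(k+1)/2$ symmetric products $d\Psi_a\odot d\Psi_b$. Let $O_k^\star(M)$ be the least number of such views whose products span $S$ everywhere. Proposition 3.2 holds for them with the same proof.

**Proposition 4.3 (Vector-valued views).** *If $1\le k\le d/4$, then*
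$$\left\lceil\frac{2(s+\gamma(M))}{k(k+1)}\right\rceil\le O^\star_k(M)\le\left\lceil\frac{d(d+3)}{k(k+1)}\right\rceil .$$

The proof is in App. D.

## 5 Examples

### 5.1 Projective spaces

Projective space is the state space of an unoriented axis. For $n=2^{4a+b}m$ with $m$ odd and $0\le b\le3$, the Radon–Hurwitz number is $\rho(n)=8a+2^b$.

**Theorem 5.1 (Projective spaces).** *For $d\ge2$ we have $\gamma(\mathbb{RP}^d)=d+1-\rho(d+1)$, and*
$$O^\star(\mathbb{RP}^d)=\binom{d+2}{2}-\rho(d+1)\qquad(d\ne3,7).$$
*The remaining values are $O^\star(\mathbb{RP}^3)=7$ and $O^\star(\mathbb{RP}^7)=29$.*

The proof is in App. E. For even $d$ we get $\gamma=d$. Nash's count $d(d+3)/2$ is then optimal, and the two bounds in Proposition 4.3 agree. For odd $d$, the inequality $\rho(n)\le2\log_2n+2$ shows that a universal bound can improve on Nash's by at most $2\log_2(d+1)+1$.

### 5.2 Surfaces

**Theorem 5.2 (Surfaces).** *The torus has $O^\star=3$, the Klein bottle has $O^\star=4$, and every other closed connected surface has $O^\star=5$.*

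The proof is in App. F. The bundle bound does not explain this result. On a sphere, both $T^*M\oplus\mathbb R$ and its symmetric square $S\oplus T^*M\oplus\mathbb R$ are trivial. Hence $S$ is stably trivial of rank greater than $d$, and so trivial. The 2-sphere thus has $\gamma=0$ but needs $s+2$ views, so **the constant 2 in Theorem 4.1 cannot be lowered in general**.

### 5.3 Rotation groups

Proposition 3.3 and Theorem 4.2 give $O^\star=s+1$ for every parallelisable $M$ with first Betti number at most one. This includes all compact connected semisimple Lie groups.

| State space | Pointwise count | $O^\star$ | Nash's count |
|---|---|---|---|
| $\mathbb T^2$ | 3 | **3** | 5 |
| Klein bottle | 3 | **4** | 5 |
| Every other closed surface | 3 | **5** | 5 |
| $\mathrm{SO}(3)$ | 6 | **7** | 9 |
| $\mathbb{RP}^4$ | 10 | **14** | 14 |
| $\mathbb{RP}^5$ | 15 | **19** | 20 |
| $\mathbb{RP}^7$ | 28 | **29** | 35 |

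## 6 Conclusion

The number of scalar views needed for stable recovery of a CDC on a closed manifold is the pointwise count plus a topological correction. That correction is exactly $\gamma$ when $\gamma\ge2$, and it reaches $d$ in every even dimension.

When $\gamma\le1$, our general bounds leave a gap of at most two, which we have closed for the examples above. For the $d$-sphere with $d\notin\{2,3,7\}$, we have not decided between $s+1$ and $s+2$. Our constructions also give no useful bound on the stability constant, so well-conditioned recovery may need more views.

## References

- J. F. Adams. Vector fields on spheres. *Ann. of Math.* 75, 1962.
- J. F. Adams. On the groups $J(X)$, I and II. *Topology* 2, 1963, and 3, 1965.
- B. Andrews. Notes on the isometric embedding problem and the Nash–Moser implicit function theorem. *Proc. Centre Math. Appl. Austral. Nat. Univ.* 40, 2002.
- J. J. Duistermaat and L. Hörmander. Fourier integral operators II. *Acta Math.* 128, 1972.
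- M. Gromov. *Partial Differential Relations*. Springer, 1986.
- M. Gromov. Geometric, algebraic, and analytic descendants of Nash isometric embedding theorems. *Bull. Amer. Math. Soc.* 54, 2017.
- M. Gromov and Y. Eliashberg. Removal of singularities of smooth mappings. *Math. USSR Izv.* 5, 1971.
- M. Hirsch. Immersions of manifolds. *Trans. Amer. Math. Soc.* 93, 1959.
- H. Kneser. Die kleinste Bedeckungszahl innerhalb einer Klasse von Flächenabbildungen. *Math. Ann.* 103, 1930.
- M. Lecha, M. Bronstein and I. Jones. Intrinsic Geometry Matching: learning observation-equivariant process geometry. arXiv:2610.16995, 2026.
- J. Martínez-Aguirre and Á. del Pino. Convex integration with avoidance and hyperbolic (4,6) distributions. Preprint, 2021.
- P. Massot, F. van Doorn and O. Nash. Formalising the h-principle and sphere eversion. arXiv:2210.07746, 2022.
- J. Nash. The imbedding problem for Riemannian manifolds. *Ann. of Math.* 63, 1956.
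- J. Oxley. *Matroid Theory*, 2nd edition. Oxford University Press, 2011.
- Z. Su and W. Zhang. A decomposition lemma in convex integration via classical algebraic geometry. arXiv:2504.21300, 2025.

## A Stability, lower bounds and general position

We use two standard facts throughout. Spanning every fibre is a $C^0$-open condition on sections, since $M$ is compact. Stably isomorphic bundles on $M$ of equal rank greater than $d$ are isomorphic.

*Proof of Proposition 3.2.* For a full family, the least singular value of $\Lambda_x$ is positive and continuous, so it is bounded below.

Otherwise, choose $Q\ne0$ with $\Lambda_{x_0}Q=0$. In a chart, put $H(x)=\phi((x-x_0)/\varepsilon)Q$ for a bump function $\phi$. Smoothness of $\Lambda$ gives $|\Lambda H|\le C'\varepsilon|H|$ pointwise, so no constant works. ∎

*Proof of Proposition 3.3.* The first claim follows from the definition of $\gamma$. If $s$ views are full, their squares form a basis everywhere, so $d\psi_1$ and $d\psi_2$ are everywhere independent. Reducing modulo $2\pi$ gives a submersion $M\to\mathbb T^2$, which is a fibre bundle by Ehresmann's theorem. Its fibre has finitely many components, so $\pi_1(M)$ maps onto a finite-index subgroup of $\mathbb Z^2$. ∎

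**Lemma A.1 (General position).** *Let $z$ be a smooth section of a direct sum of copies of $T^*M$ and $S$. Over an open set $U$, let $W$ be a subset of this bundle given in local coordinate frames by a fixed semialgebraic subset of the fibre, of codimension $c$. By an arbitrarily $C^\infty$-small perturbation, exact in each one-form component, we can arrange that:*

1. *if $c>d$, then $z$ avoids $W$;*
2. *if $c\ge d$ and $W$ is closed, then $z$ meets $W$ over only finitely many points of each compact subset of $U$.*

*Proof.* Fix an embedding $F:M\to\mathbb R^D$. Perturb one-forms by $d\langle p,F\rangle$, and tensors by pullbacks of constant symmetric forms. Evaluation is a submersion from the product of $U$ and the parameter space to the bundle. By Sard's theorem, almost every parameter gives a section transverse to a stratification of $W$. This proves (1).

For (2), the strata of codimension greater than $d$ form a closed set, which the section misses. The remaining intersections are isolated, and the preimage of $W$ is closed. ∎

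## B Exchanging tensors for views

Fix $O\ge s+2$, and suppose that $S$ is spanned by $O$ sections. An **$n$-family** is a list $A_1,\dots,A_O$ of smooth sections spanning $S$ everywhere, with $A_o=d\psi_o^2$ for real functions $\psi_1,\dots,\psi_n$. We first construct a 1-family, and then increase $n$.

**Lemma B.1 (The first view).** *There is a 1-family.*

*Proof.* Choose a metric $g$ and write $S=S_0\oplus\mathbb Rg$, with $S_0$ traceless. Let $S\oplus\nu$ be trivial of rank $O$. Then $S_0\oplus\nu$ is stably trivial of rank $O-1>d$, so it is trivial. This gives a bundle surjection $\beta:M\times\mathbb R^{O-1}\to S_0$ with kernel of positive rank.

Let $\psi_1$ be a Morse function. Choose a section $v$ of $\ker\beta$ that is nonzero at its finitely many critical points. With standard basis $e_2,\dots,e_O$, put
$$A_o=\beta e_o+\langle v,e_o\rangle g .$$
Where $v\ne0$, these tensors span $S$. Where $v=0$, they span $S_0$, and $d\psi_1^2$ has positive trace. ∎

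Now take an $n$-family with $1\le n<O$. Keep $B=A_O$ fixed, and call $(\psi_1,\dots,\psi_n,A_{n+1},\dots,A_{O-1})$ the **data**. We give the data the $C^\infty$ topology, and use only perturbations small enough to preserve spanning. Define the compact set
$$\Sigma=\{x:\ A_1(x),\dots,A_{O-1}(x)\text{ do not span }S_x\}.$$
For each $x\in M$, let $Q_x\in S_x^*$ minimise the strictly convex quadratic function
$$\sum_{o<O}\langle Q,A_o(x)\rangle^2+\big(\langle Q,B(x)\rangle-1\big)^2 .$$
Then $Q$ is smooth and depends continuously on the data. On $\Sigma$ the minimum is zero, so
$$\langle Q,A_o\rangle=0\quad(o<O),\qquad\langle Q,B\rangle=1\qquad\text{on }\Sigma. \tag{1}$$
Let $V=Q(d\psi_1,\cdot)$, a smooth vector field on $M$. A point is **trapped** if its entire $V$-orbit lies in $\Sigma$.

**Lemma B.2 (No trapped points).** *After an arbitrarily small perturbation of the data, no point is trapped.*

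*Proof.* **Step 1: make $V$ nonzero on $\Sigma$.** Work in one fibre, and write $\xi_1$ for the value of $d\psi_1$. The pairs $([Q],\xi_1)\in\mathbb P(S_x^*)\times T_x^*M$ with $Q(\xi_1,\cdot)=0$ have codimension $d$. Indeed, either $\xi_1=0$, or the equation imposes $d$ independent linear conditions on $Q$.

For fixed $Q\ne0$, annihilating each of the other $O-2$ entries is a nontrivial polynomial condition on that entry. Now eliminate $[Q]$. The configurations for which such a $Q$ exists have codimension at least
$$d+(O-2)-(s-1)\ge d+1 .$$
By Lemma A.1 we can avoid them. Call the resulting data $a^0$.

**Step 2: localise.** For compact $K$, the condition that $K$ contains no trapped point is open in the data. Indeed, flows depend continuously on the data and failure to span is a closed condition, so limits of trapped points are trapped.

We show that each $x_0$ has a compact neighbourhood $K$ for which this condition is also dense in some neighbourhood of $a^0$. Finitely many such sets cover $M$, and intersecting the corresponding open dense sets proves the lemma. For $x_0\notin\Sigma(a^0)$ the claim is immediate, so let $x_0\in\Sigma(a^0)$.

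**Step 3: find an entry that does not affect the flow.** Choose $I\subset\{1,\dots,O-1\}$ of size $s-1$ such that $B$ and $(A_i)_{i\in I}$ form a basis at $x_0$. For nearby points and data, define
$$\langle Q^I,A_i\rangle=0\quad(i\in I),\qquad\langle Q^I,B\rangle=1,\qquad V^I=Q^I(d\psi_1,\cdot).$$
By (1), $Q^I=Q$ on $\Sigma$. A trapped orbit is therefore locally an orbit of $V^I$. There are $O-s\ge2$ indices below $O$ outside $I$, so choose one, $o$, different from 1. Neither $Q^I$ nor $V^I$ depends on entry $o$.

By Step 1, there are coordinates $(t,y)\in\mathbb R\times\mathbb R^{d-1}$, centred at $x_0$ and defined near $[-1,1]^d$, in which $V^I(a^0)$ is a positive multiple of $\partial_t$. Put $K=[-\frac14,\frac14]^d$ and fix $\frac12<t_1<\dots<t_d<1$.

Consider any data near $a^0$. Every $V^I$-orbit through $K$ passes through some $(0,y)$ with $|y|_\infty<\frac12$. Staying in the box, it then crosses each slice $t=t_i$ at a point $x_i(y)$ that depends smoothly on $y$.

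**Step 4: perturb that entry.** Choose cutoffs $\chi_i$ with disjoint supports in the chart, each equal to 1 near the $i$th slice of the box. If $o\le n$, add $\sum_i\chi_i\langle p_i,(t,y)\rangle$ to $\psi_o$, with $p_i\in\mathbb R^d$. If $o>n$, add $\sum_i\chi_ip_i$ to $A_o$, with each $p_i$ a constant symmetric form. The points $x_i(y)$ do not move.

If the new data have a trapped point in $K$, then for some $y$,
$$h_i(y,p_i):=\langle Q^I,A_o^{\mathrm{new}}\rangle(x_i(y))=0\qquad(i=1,\dots,d). \tag{2}$$
Since $Q^I\ne0$, each $h_i(y,\cdot)$ is a nonconstant polynomial of degree at most two. At each of its zeros, either $h_i$ or one of its first $p_i$-derivatives vanishes with nonzero $p_i$-gradient. The variables $p_i$ are separate, so the solutions $(y,p)$ of (2) lie in finitely many submanifolds of codimension $d$.

As $y$ has only $d-1$ coordinates, their projection to $p$-space has measure zero. An arbitrarily small $p$ therefore leaves no trapped point in $K$. ∎

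**Lemma B.3 (Escape function).** *If no point is trapped, there is a smooth function $w$ with $Vw>0$ on $\Sigma$.*

*Proof.* Let $\varphi_t$ be the flow of $V$. For $x\in\Sigma$, choose $T\in\mathbb R$ with $\varphi_T(x)\notin\Sigma$. Take a smooth $\beta\ge0$ that vanishes on $\Sigma$ and is positive at $\varphi_T(x)$. The function $w_x=\int_0^T\beta\circ\varphi_t\,dt$ satisfies
$$Vw_x=\beta\circ\varphi_T-\beta .$$
This is nonnegative on $\Sigma$ and positive near $x$. By compactness, a finite sum of the $w_x$ works. ∎

*Proof of Theorem 4.1.* Given an $n$-family with $1\le n<O$, apply Lemmas B.2 and B.3. On $\Sigma$ we have $\langle Q,d\psi_1\odot dw\rangle=Vw>0$. Hence $A_1,\dots,A_{O-1}$ and $d\psi_1\odot dw$ span $S$ everywhere. Since
$$\frac{d(\psi_1+\varepsilon w)^2-A_1}{2\varepsilon}=d\psi_1\odot dw+\frac\varepsilon2\,dw^2,$$
we can replace $B$ by the square of $d(\psi_1+\varepsilon w)$ for small $\varepsilon>0$. After reordering, this is an $(n+1)$-family. Induction from Lemma B.1 gives an $O$-family, which is a full family of views. ∎

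## C One spare view

Call a tuple of covectors **good** if its squares span. We vary the covectors in one common direction, and show that the good tuples usually form a connected dense set. The exceptions occur at finitely many points of $M$, which we treat separately.

Fix a splitting $\mathbb R^d=\mathbb R^{d-1}\oplus\mathbb Re$. A **lift** of $\eta_i\in\mathbb R^{d-1}$ is a vector $\eta_i+t_ie$.

**Lemma C.1 (Lifting to a basis).** *The tuples $(\eta_1,\dots,\eta_s)$ with no good lift form an algebraic set of codimension at least $d$.*

*Proof.* The square of a lift has components $(\eta_i^2,2t_i\eta_i,t_i^2)$. Up to a nonzero constant, Laplace expansion gives the determinant of these squares as
$$\sum\pm\det(\eta_i^2)_{i\in K}\,\det(\eta_i)_{i\in J}\;t_a^2\prod_{i\in J}t_i .$$
The sum is over partitions $K\sqcup J\sqcup\{a\}$ with $|K|=s-d$ and $|J|=d-1$. The monomials are distinct. The determinant therefore vanishes identically in $t$, an algebraic condition, exactly when there are no disjoint $K,J$ with both minors nonzero.

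For an index set $X$, let $r_1(X)$ be the rank of its vectors and $r_2(X)$ the rank of their squares. The matroid union theorem of Edmonds and Nash-Williams (see Oxley, 2011) says that the largest union of an $r_1$-independent set and an $r_2$-independent set has size
$$\min_X\big(s-|X|+r_1(X)+r_2(X)\big).$$
If there is no good lift, this size is at most $s-2$. Some $X$ then satisfies
$$r_1(X)+r_2(X)\le|X|-2. \tag{3}$$
The squares in $X$ cannot span $\operatorname{Sym}^2\mathbb R^{d-1}$, since the left side would then be $s-1$.

Scan $X$ in order, building new sets $K$ and $J$. Put an index in $K$ if its square is independent of the squares already in $K$. Otherwise, put it in $J$ if its vector is independent of those already in $J$. Otherwise, discard it. By (3) there are at least two discards. Stop at the second, and let $j=|J|$.

We count conditions on each vector, given the earlier ones. A vector not put in $K$ has its square in a fixed proper subspace, so it lies on a nontrivial quadric. The $j$ members of $J$ and the second discard thus cost at least one dimension each. The first discard lies in the span of at most $j$ earlier vectors, which costs at least $d-1-j$. The total is at least $d$, and there are finitely many sets $X$ and outcomes of the scan. ∎

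Let $N$ be the set of $(s+1)$-tuples $\eta$ for which some $s$-element subtuple has no good lift. By Lemma C.1, it is closed and algebraic, of codimension at least $d$.

**Lemma C.2 (Connectedness).** *If $\eta\notin N$, the set of $t\in\mathbb R^{s+1}$ giving a good lift is open, dense and connected.*

*Proof.* Its complement is the common zero set of the minors $\Delta_o(t)$ obtained by deleting the $o$th square. No $\Delta_o$ is the zero polynomial, and $\Delta_o$ does not involve $t_o$. A common factor can therefore involve no variable. Hence the common zero set has codimension at least two. ∎

We use Gromov's loop lemma in the following form (Gromov, 1986, §2.4.1). It is Proposition 3.1 of Massot et al. (2022), with no constraint imposed outside $X$.

**Loop lemma.** *Let $X\subset\mathbb R^d$ be compact, let $\Omega\subset\mathbb R^d\times\mathbb R^m$ be open, and let $b:\mathbb R^d\to\mathbb R^m$ be smooth and zero near $\partial X$. Suppose that, for each $x\in X$, the fibre $\Omega_x$ is connected, contains $b(x)$, and has 0 in its convex hull. Then there is a smooth family of loops $\ell_x:\mathbb R/\mathbb Z\to\Omega_x$, for $x\in X$, with mean zero and with $\ell_x\equiv0$ near $\partial X$.*

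**Lemma C.3 (Removing one term).** *Let $U$ be a closed coordinate ball with coordinates $(\theta,y)$, and let $b:M\to\mathbb R^{s+1}$ be smooth and supported in its interior. If a smooth tuple of one-forms $\xi=\zeta+b\,d\theta$ is everywhere good, then so is $\zeta+df$ for some smooth $f:M\to\mathbb R^{s+1}$.*

*Proof.* We may add exact forms to $\zeta$, since they can be absorbed into $df$. Let $\eta$ be the $dy$-part of $\xi$. By Lemma A.1, we may assume that $P=\{x\in U:\eta(x)\in N\}$ is finite.

**Make $b$ vanish near $P$.** Around each $p=(\theta_p,y_p)\in P\cap\operatorname{supp}b$, choose a closed box $I\times Y$ in the interior of $U$. Take these boxes disjoint, and containing no other point of $P$. Let $\chi(y)$ be supported inside $Y$ and equal to 1 near $y_p$. Let $a:\mathbb R\to\mathbb R$ be smooth and compactly supported, with $a'(0)=1$. Put
$$f_0=\delta\,a\big((\theta-\theta_p)/\delta\big)\,\chi(y)\,b(p),$$
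and replace $(\zeta,b)$ by $(\zeta+df_0,\ b-\partial_\theta f_0)$.

This changes $\xi$ by $O(\delta)$, and only on the compact set $I\times\operatorname{supp}d\chi$, which misses $P$. For small $\delta$, the tuple stays good and $P$ is unchanged. Now $b(p)=0$. Cutting $b$ off in a sufficiently small neighbourhood of $p$ preserves goodness and changes neither $\zeta$ nor $\eta$.

**Corrugate.** Choose a compact neighbourhood $X$ of $\operatorname{supp}b$ in $\operatorname{int}U\setminus P$, and set
$$\Omega_x=\{t:\ \zeta(x)+t\,d\theta\text{ is good}\}.$$
By Lemma C.2, the loop lemma applies. Define
$$f(x)=\frac1\lambda\int_0^{\lambda\theta(x)}\ell_x(u)\,du$$
on $X$, and extend it by zero. The loops have mean zero, so their primitives and the $x$-derivatives of these primitives are periodic and bounded. Hence
$$df=\ell_x(\lambda\theta)\,d\theta+O(1/\lambda).$$
The tuples $\zeta(x)+\ell_x(u)\,d\theta$ form a compact set of good tuples, so $\zeta+df$ is good on $X$ for large $\lambda$. Outside $X$ it equals $\xi$. ∎

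*Proof of Theorem 4.2.* The implications (2) ⇒ (3) ⇒ (1) are immediate. Given (1), approximate by a smooth good tuple $\xi$. A partition of unity writes $\xi$ as a finite sum of terms $b\,d\theta$ of the form in Lemma C.3. Apply that lemma to each term in turn. The result is a good tuple of exact forms. ∎

## D Views with several outputs

*Proof of Proposition 4.3.* Put $\kappa=k(k+1)/2$. Since $O$ views supply $O\kappa$ sections of $S$, the lower bound follows. For the upper bound, assume $O\kappa\ge s+d$. By Lemma A.1, it suffices to show that failure to span has codimension greater than $d$ in a fibre.

Failure means that some $Q\ne0$ vanishes on the span of the differentials of each view. Forms $Q$ of rank $q$ make up a set of dimension $s-e$, where $e=(d-q)(d-q+1)/2$.

Fix such a $Q$, and suppose that the $k$ covectors of one view have rank $j$ modulo $\ker Q$. The rank condition has codimension $(k-j)(q-j)$. Isotropy forces $2j\le q$ and imposes $j(j+1)/2$ further independent conditions. So these tuples have codimension
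$$c=(k-j)(q-j)+j(j+1)/2 .$$
After eliminating $[Q]$, it is enough to show $Oc\ge s+d-e$ for every admissible $j$. This follows from
$$\frac{\kappa-c}{\kappa}\le\frac e{s+d}=\Big(1-\frac qd\Big)\Big(1-\frac{q+2}{d+3}\Big). \tag{4}$$

If $q=1$, then $c=k$, and (4) reads $(k-1)/(k+1)\le(d-1)/(d+3)$. This holds because $4k\le d$.

If $q\ge2$, put $u=k-q/2$ and $\delta=q/2-j\in\{0,\frac12,1,\dots\}$. Then
$$2(\kappa-c)=(u+\delta)(u+1-3\delta)=u(u+1)+\delta(1-2u-3\delta).$$
We may assume this is positive. As $u+\delta=k-j\ge0$, both factors are then positive. It follows that $u>0$ and that the last term is nonpositive. Thus
$$\frac{\kappa-c}{\kappa}\le\Big(1-\frac q{2k+2}\Big)\Big(1-\frac q{2k}\Big).$$
Now $2k+2\le d$ and $q/(2k)\ge(q+2)/(d+3)$, so comparing factors gives (4). ∎

## E Projective spaces

Let $L$ denote the tautological line bundle. The next lemma is a known consequence of Adams's work, and we include its derivation.

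**Lemma E.1 (Sections of $nL$).** *The largest number of everywhere independent sections of $nL$ over $\mathbb{RP}^{n-1}$ is $\rho(n)$.*

*Proof.* Sections are odd maps from the unit sphere $\mathbb S^{n-1}$ to $\mathbb R^n$. The Radon–Hurwitz matrices give $\rho(n)$ independent ones.

Conversely, let $f_1,\dots,f_r$ be independent. Normalising $\sum_iy_if_i(x)$ gives a map
$$(\mathbb S^{r-1}\times\mathbb S^{n-1})/\pm\ \longrightarrow\ \mathbb S^{n-1}.$$
Its domain is the sphere bundle of $nL$ over $\mathbb{RP}^{r-1}$. By Borsuk's theorem, it has odd degree $\pm m$ on each fibre.

Adams (1963, Theorem 1.1) proves that a fibrewise map of degree $\pm m$ between sphere bundles makes their $m^e$-fold sums fibre homotopy equivalent for some $e$. So $m^enL$ is fibre homotopy trivial.

The stable fibre homotopy class of $L$ on $\mathbb{RP}^{r-1}$ has order $2^\phi$, where $\phi$ counts the integers in $[1,r-1]$ congruent to $0,1,2$ or $4$ modulo 8 (Adams, 1962; 1965, Example 6.3). As $m$ is odd, $2^\phi$ divides $n$. This is equivalent to $r\le\rho(n)$. ∎

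*Proof of Theorem 5.1.* Put $n=d+1$. We have $T^*\mathbb{RP}^d\oplus\mathbb R\cong nL$. Taking symmetric squares gives
$$S\oplus nL\cong\operatorname{Sym}^2(\mathbb R^n)\otimes L^{\otimes2},$$
which is trivial. By cancellation in ranks greater than $d$, a bundle $\nu$ of rank $n-r$ makes $S\oplus\nu$ trivial exactly when $\nu\oplus\mathbb R^r\cong nL$. Lemma E.1 gives $\gamma=n-\rho(n)$.

For $n\ge3$ this is at least two unless $n=4$ or $8$, and Theorem 4.1 gives the formula. The spaces $\mathbb{RP}^3$ and $\mathbb{RP}^7$ are parallelisable with first Betti number zero. They have $O^\star=s+1$ by Proposition 3.3 and Theorem 4.2. ∎

## F Surfaces

Four spanning tensors on a surface satisfy one linear relation at each point. We turn this relation into a map to a surface of genus three, whose degree is too large unless $\chi(M)=0$. We use the inequality of Kneser (1930): a map $f:X\to Y$ of closed connected oriented surfaces, with $Y$ of positive genus, satisfies
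$$|\deg f|\,|\chi(Y)|\le\max\{0,-\chi(X)\}.$$

**Lemma F.1 (Four squares).** *If the squares of four continuous one-forms span $S$ everywhere on a closed connected surface $M$, then $\chi(M)=0$.*

*Proof.* Passing to the orientation cover if necessary, assume that $M$ is oriented. Perturb the forms $\xi_o$ to be smooth with nondegenerate zeros.

Define $A:M\times\mathbb R^4\to S$ by $Ae_o=\xi_o^2$. Its kernel is an orientable line bundle, so it has a unit section $c$. Put $\mathbf 1=(1,1,1,1)$. The form $g=A\mathbf 1$ is positive definite, so $c$ is never parallel to $\mathbf 1$. Projecting $c$ onto $\mathbf 1^\perp$ and normalising defines a map $f:M\to\mathbb S^2$.

**The degree of $f$.** The map $A$ identifies $f^*T\mathbb S^2=\{\mathbf 1,c\}^\perp$ with $S/\mathbb Rg$. This is the bundle of traceless symmetric forms, on which a rotation acts through twice its angle. Its Euler number is $\pm2\chi(M)$, while that of $f^*T\mathbb S^2$ is $2\deg f$. Hence
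$$|\deg f|=|\chi(M)|. \tag{5}$$

**Eight branch values.** Let $u_o$ be the normalised projection of $e_o$ onto $\mathbf 1^\perp$, and let $E=\{\pm u_1,\dots,\pm u_4\}$. These are eight distinct points.

Suppose $f(x)=\pm u_1$. Then $c(x)=\alpha e_1+\beta\mathbf 1$ with $\alpha\ne0$, so $\alpha\xi_1^2+\beta g=0$ at $x$. As $g$ has rank two, we get $\beta=0$ and $\xi_1(x)=0$. The same holds for the other indices, so $f^{-1}(E)$ is finite.

Near this point $x$, the tensors $\xi_2^2,\xi_3^2,\xi_4^2$ form a basis. The vector $c$ is proportional to $(1,-a)$, where $a\in\mathbb R^3$ lists the coordinates of $\xi_1^2$ in this basis. In a projective chart centred at $f(x)$, the map $f$ is therefore a nonvanishing multiple of the class of $a$ in $\mathbb R^3/\mathbb R(1,1,1)$.

This class represents the traceless part of $\xi_1^2$ for the metric $\xi_2^2+\xi_3^2+\xi_4^2$. In an orthonormal frame, it is the square of $\xi_1$ viewed as a complex number. So $f$ has local degree $\pm2$ at every point of $f^{-1}(E)$.

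**Lifting.** Let $Y\to\mathbb S^2$ be the double cover branched over $E$, so that $\chi(Y)=-4$. Its pullback to $M\setminus f^{-1}(E)$ has trivial monodromy around each puncture, since the local degrees are even. It therefore extends to an unbranched double cover $\widetilde M\to M$.

The lift of $f$ extends continuously to $\tilde f:\widetilde M\to Y$, because each point of $E$ has a single preimage in $Y$. Both covers have degree two, so $\deg\tilde f=\deg f$. Apply Kneser's inequality to each component of $\widetilde M$ and use (5):
$$4|\chi(M)|=4|\deg\tilde f|\le2|\chi(M)| .$$
Hence $\chi(M)=0$. ∎

*Proof of Theorem 5.2.* Theorem 4.1 gives $O^\star\le5$ on every surface. By Lemma F.1, equality holds when $\chi(M)\ne0$. The torus attains three, and the Klein bottle needs at least four by Proposition 3.3.

It remains to give four views on the Klein bottle. Write it as the quotient of $\mathbb R^2$ by $(x,y)\mapsto(x+\pi,-y)$ and $(x,y)\mapsto(x,y+2\pi)$. The function
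$$F(x,y)=e^{ix}(\sin y+i\sin2y)$$
descends to the quotient, and $\partial_yF$ never vanishes. Choose $a_1,\dots,a_4\in\mathbb C$ whose six differences are pairwise independent over $\mathbb R$, and put
$$\psi_o=2x+\varepsilon\operatorname{Re}(\bar a_oF)\pmod{2\pi}.$$
Then
$$d\psi_j\wedge d\psi_l=\Big(2\varepsilon\operatorname{Re}\big(\overline{(a_l-a_j)}\,\partial_yF\big)+O(\varepsilon^2)\Big)\,dx\wedge dy .$$
At each point, at most one of the six leading coefficients vanishes. By compactness, for small $\varepsilon>0$ there are three pairwise independent differentials at every point. Their squares span $S$. ∎
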